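# Sharp Smoothness Thresholds for Itô's Formula and the Verification Theorem on Time Scales of Measure Zero

Claude

*Autonomous unpublished manuscript*

Stochastic control systems with bounded coefficients, Lipschitz in the state, are considered on compact time scales of Lebesgue measure zero with graininess $\mu$. Itô's formula is shown to hold for all functions that are Lipschitz in time and of Hölder–Zygmund order $\alpha\in(0,2)$ in space exactly when $\sum\mu(s)^{\alpha/2}<\infty$. If the diffusion coefficient is uncontrolled and $1/2$-Hölder in time, however degenerate, the exact condition for $\alpha<1$ is $\sum\mu(s)^{\alpha}<\infty$. For value functions of order $\alpha$, the critical Hausdorff dimension for the verification theorem in the weak formulation is $\alpha/2$. Finally, an explicit autonomous problem with Lipschitz cost is given for which verification fails on every such time scale of dimension greater than $1/2$.

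## 1. Introduction

Dynamic programming produces a control by minimizing the Hamiltonian in the Hamilton–Jacobi–Bellman (HJB) equation. The verification theorem asserts that this control is optimal. In discrete time, no smoothness is needed [1]. In continuous time, the classical proof uses Itô's formula and two space derivatives. How many derivatives are needed when time is a Cantor set?

Hilger's time scales [2] provide the setting for this question. Stochastic equations on general time scales were studied by Bohner et al. [3], and Hu [4] proved an Itô formula for them. Zhu and Jia [5] rewrote that formula with difference quotients, so that the second-order term is integrated only over right-dense points. They also obtained the optimality principle, the HJB equation, and a verification theorem. On a time scale of measure zero, their second-order integral vanishes. Nevertheless, the Itô formulas of [4, 5] and the verification theorem of [5] assume two continuous space derivatives.

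In continuous time, one weak derivative suffices in Itô's formula for Brownian motion [6], and one continuous derivative suffices for verification when the diffusion is uncontrolled [7]. Pathwise formulas of fractional order appear in [8]. We know of no earlier result relating the necessary smoothness to the geometry of the time scale.

The purpose of this paper is to find how far the hypothesis of [5] can be lowered on compact time scales of measure zero, for bounded coefficients that are Lipschitz in the state. First, we give necessary and sufficient conditions for Itô's formula. The critical number of derivatives is twice the upper box dimension. It is halved if the diffusion coefficient is uncontrolled and $1/2$-Hölder in time, with no ellipticity assumption. Second, a short covering argument proves verification when the value function has more than $2\dim_H\mathbb T$ derivatives. Third, we construct counterexamples for every smaller positive order. They use the true value function, and for orders at most one a single autonomous problem works on all time scales above the threshold. The controls in these counterexamples may need a filtration larger than that of the noise. Verification at the critical dimension is only partly settled.

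Freezing coefficients at an earlier time is an idea of Fournier and Printems [9]; see also Romito [10]. We repeat it at all scales and separate martingale terms from remainders, in the spirit of Lê's stochastic sewing [11]. The mechanism behind our verification counterexamples is related to Girsanov's example of nonuniqueness at a zero of the diffusion coefficient [12].

Section 2 collects notation and basic estimates. Section 3 contains the results and their proofs. Section 4 gives the explicit example.

## 2. Preliminaries

Throughout, $\mathbb T\subset[0,T]$ is compact, contains $0$ and $T$, and has Lebesgue measure zero. The forward and backward jump operators are $\sigma$ and $\rho$, and $\mu(t)=\sigma(t)-t$. Let $S=\{s:\mu(s)>0\}$. The *gaps* $(s,\sigma(s))$, $s\in S$, cover almost all of $[0,T]$. Sums over $s$ run through $S$. Put
$$\Sigma_\theta(A)=\sum_{s\in A}\mu(s)^\theta,\qquad \Sigma_\theta=\Sigma_\theta(S).$$
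The infimum of the $\theta>0$ with $\Sigma_\theta<\infty$ is the upper box dimension of $\mathbb T$ (see [13]). Hausdorff measure is denoted by $\mathcal H^\theta$.

**Lemma 1** (Frostman; see [14]). *If $\mathcal H^\theta(\mathbb T)>0$, there is a probability measure $\nu$ on $\mathbb T$ with $\nu(I)\le C|I|^\theta$ for all intervals $I$.*

**Definition 1.** For $0<\alpha<2$, the space $\Lambda^\alpha$ consists of the bounded continuous functions on $\mathbb R^n$ with
$$|f(x+z)+f(x-z)-2f(x)|\le C|z|^\alpha .$$
A function $f(t,x)$ belongs to $\Lambda^{1,\alpha}$ if it is Lipschitz in $t$, uniformly in $x$, and bounded in $\Lambda^\alpha$, uniformly in $t$.

For $\alpha\ne1$, $\Lambda^\alpha$ is the usual Hölder space of order $\alpha$, while $\Lambda^1$ contains the bounded Lipschitz functions [15, Chapter V]. Every function in $\Lambda^\alpha$ is $\alpha/2$-Hölder.

Let $p_v$ be the centered Gaussian density with covariance $vI$, with $p_0$ the Dirac mass. Write $P_vf=p_v*f$ and $\mathcal L=\frac12\sum_i\partial_i^2$.

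Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Write $E_s=E[\,\cdot\mid\mathcal F_s]$ and $\Delta W_s=W_{\sigma(s)}-W_s$. For bounded adapted coefficients, the integrals of [3] become series:
$$X_t=x_0+\sum_{s<t}\big(a_s\mu(s)+b_s\Delta W_s\big).\tag{1}$$
Thus $X$ is the restriction to $\mathbb T$ of an Itô process whose coefficients are constant on each gap.

**Lemma 2.** *If $f\in\Lambda^\alpha$ and $s<t$ are in $\mathbb T$, then*
$$|E_sf(X_t)-f(X_s)|+E_s|f(X_t)-f(X_s)|^2\le C(t-s)^{\alpha/2}.$$

*Proof.* Let $v=t-s$. The second term is estimated by $\alpha/2$-Hölder continuity. The same continuity lets us remove the drift from the first term at a cost $Cv^{\alpha/2}$. The kernels $p_v$ and $D^2p_v$ are even, with integrals $1$ and $0$. Hence $|P_vf-f|\le Cv^{\alpha/2}$ and $|D^2P_vf|\le Cv^{\alpha/2-1}$. Apply Taylor's formula to $P_vf$ and the martingale increment. □

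## 3. Problem Statement and Main Results

As in [5], consider
$$\Delta X_s=a(s,X_s,u_s)\Delta s+b(s,X_s,u_s)\Delta W_s,\qquad J(u)=E\Big[\int_0^Tr(s,X_s,u_s)\Delta s+h(X_T)\Big].\tag{2}$$
Controls are adapted and take values in a compact convex set $U$. All data are bounded and Borel. Uniformly in $(s,u)$, the functions $a,b$ are Lipschitz in $x$, and $r,h$ are uniformly continuous in $x$. The values of a control outside $S$ affect neither the state nor the cost.

We say that the system has *drift control* if $b=b(t,x)$ and $|b(t,x)-b(s,x)|\le C|t-s|^{1/2}$. In that case, with $b_t=b(t,X_t)$, the Itô isometry gives
$$\|b_t-b_s\|_2\le C(t-s)^{1/2},\qquad \|X_t-X_s-b_s(W_t-W_s)\|_2\le C(t-s).\tag{3}$$

Since $\mathbb T$ is null, Itô's formula [5, Proposition 1] reads
$$f(t,X_t)-f(0,X_0)=\sum_{s<t}\big[f(\sigma(s),X_s)-f(s,X_s)\big]+\sum_{s<t}\xi_s,\tag{4}$$
where $\xi_s=f(\sigma(s),X_{\sigma(s)})-f(\sigma(s),X_s)$. For $f\in\Lambda^{1,\alpha}$, the first series converges absolutely. We say that *Itô's formula holds* if $\sum\xi_s$ converges unconditionally in probability and (4) is true almost surely for each $t\in\mathbb T$.

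The lower bounds for (4) come from the Weierstrass function
$$f_\alpha(x)=\sum_{j\ge0}2^{-j\alpha}\cos(2^jx),$$
which belongs to $\Lambda^\alpha$.

**Lemma 3.** *For $0<\alpha<2$ and $\varepsilon>0$, there is $c>0$ such that, for all $x\in\mathbb R$ and $0<\delta\le1$, the oscillation of $v\mapsto P_vf_\alpha(x)$ on $[\delta,(1+\varepsilon)\delta]$ is at least $c\delta^{\alpha/2}$.*

*Proof.* Write $\delta=4^{-l}\eta$ with an integer $l\ge0$ and $\eta\in[1/4,1]$. Then
$$2^{l\alpha}\big(P_{w\delta}f_\alpha-P_\delta f_\alpha\big)(x)=\sum_{j\in\mathbb Z}2^{-j\alpha}c_j\big(e^{-4^j\eta w/2}-e^{-4^j\eta/2}\big),$$
where $c_j=\cos(2^{j+l}x)$ for $j\ge-l$ and $c_j=0$ otherwise. As an element of $C([1,1+\varepsilon])$, the right side depends continuously on $(\eta,(c_j))$ in the compact set
$$[1/4,1]\times\{(c_j)\in[-1,1]^{\mathbb Z}:c_1=2c_0^2-1\}.$$
It suffices to show that it never vanishes identically. If it did, it would vanish for all $w>0$ by analyticity. Differentiating in $w$ and using uniqueness of the Laplace transform would give $c_j=0$ for all $j$. This contradicts $c_1=2c_0^2-1$. □

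**Theorem 1** (Itô's formula).

*(i) Let $0<\alpha<2$. Itô's formula holds for all $f\in\Lambda^{1,\alpha}$, all systems (2), and all controls if and only if $\Sigma_{\alpha/2}<\infty$.*

*(ii) Let $0<\alpha<1$. It holds for all $f\in\Lambda^{1,\alpha}$, all systems with drift control, and all controls if and only if $\Sigma_\alpha<\infty$.*

*Under these conditions, the convergence is unconditional in $L^2$.*

*Proof. Step 1: reduction of sufficiency to a tail bound.* Suppose that, for finite $A\subset S$ and all deterministic signs,
$$\Big\|\sum_{s\in A}\pm\xi_s\Big\|_2\le\omega(A).\tag{5}$$
Here $\omega$ is to be a monotone set function that depends on $f$ only through its norm and tends to zero along sets decreasing to $\emptyset$. Unconditional convergence in $L^2$ follows.

Extend $f$ linearly in $t$ across the gaps and constantly outside $[0,T]$, and mollify. This gives smooth functions converging uniformly to $f$ with the same bounds. They satisfy (4), by the classical Itô formula with its integrals split over the gaps. The tails of both series in (4) are uniformly small, so the identity passes to the limit.

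*Step 2: sufficiency in (i).* The variables $\xi_s-E_s\xi_s$ are orthogonal. Lemma 2 therefore gives (5) with
$$\omega(A)=C\Sigma_{\alpha/2}(A)+C\Sigma_{\alpha/2}(A)^{1/2}.\tag{6}$$

*Step 3: sufficiency in (ii).* Fix $s\in S$ and put $e=\sigma(s)$, $\delta=\mu(s)$. For $t\le s$ and matrices $B$ with $|B|\le\|b\|_\infty$, define
$$\Phi_t(x,B)=\int f(e,x+Bz)\,(p_{e-t}-p_{s-t})(dz).$$
For $\ell\ge\delta$, we have
$$\int\big(1+\ell^{-\alpha/2}|z|^\alpha\big)\,|p_\ell-p_{\ell-\delta}|(dz)\le C\delta/\ell.$$
This is immediate for $\ell\le2\delta$ and follows by integrating $\partial_vp_v$ otherwise. Consequently,
$$|\Phi_t(x,B)-\Phi_t(x',B')|\le\frac{C\delta}{e-t}\Big(|x-x'|^\alpha+(e-t)^{\alpha/2}|B-B'|^\alpha\Big).\tag{7}$$
Since $\Phi_t(x,0)=0$, this also gives $|\Phi_0|\le C\delta\,\sigma(s)^{\alpha/2-1}$.

The function $g(z)=f(e,x+Bz)$ is $\alpha$-Hölder, whatever the rank of $B$. Thus $|\nabla P_vg|\le Cv^{(\alpha-1)/2}$ and $|\partial_v\nabla P_vg|\le Cv^{(\alpha-3)/2}$. Put
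$$z_s(\tau)=\begin{cases}\int_s^e(w-\tau)^{(\alpha-3)/2}\,dw,&\tau<s,\\ (e-\tau)^{(\alpha-1)/2},&s\le\tau<e,\\ 0,&\tau\ge e.\end{cases}$$
For $\mathcal F_{t'}$-measurable $(x,B)$, the heat equation shows that $\Phi_\tau(x+B(W_\tau-W_{t'}),B)$, $t'\le\tau\le s$, is a martingale. Its integrand $Z$ with respect to $W$ satisfies $|Z|\le Cz_s$. In the same way, and with the same bound,
$$\xi_s=\int_s^eZ\,dW+\Phi_s(X_s,b_s)+O(\delta^\alpha).\tag{8}$$

We now move backward through points $s=t_0>t_1>\dots>t_N=0$ of $\mathbb T$. Given $t_j>0$, put $\ell_j=e-t_j$.

- If $\mathbb T\cap[t_j-\ell_j,t_j)$ is nonempty, let $t_{j+1}$ be its smallest point. Call this a short step.
- Otherwise let $t_{j+1}=\rho(t_j)$. This long step crosses a single gap, of length greater than $\ell_j$.

In both cases $\ell_{j+2}>2\ell_j$. Hence the construction ends, and $\sum_j\ell_j^{\alpha-1}\le C\delta^{\alpha-1}$.

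Let $Y_j=\Phi_{t_j}(X_{t_j},b_{t_j})$. With $t'=t_{j+1}$, $x=X_{t'}+a_{t'}(t_j-t')$, and $B=b_{t'}$,
$$Y_j-Y_{j+1}=\big[Y_j-\Phi_{t_j}(x+B(W_{t_j}-W_{t'}),B)\big]+\int_{t'}^{t_j}Z\,dW+\big[\Phi_{t'}(x,B)-Y_{j+1}\big].$$
By (7), the last bracket is bounded by $C\delta\ell_{j+1}^{\alpha-1}$. For a short step, (3) and (7) bound the first bracket in $L^2$ by $C\delta\ell_j^{\alpha-1}$. For a long step, its two space arguments coincide, and the bound is $C\delta\ell_j^{\alpha/2-1}\mu(t')^{\alpha/2}$.

Adding these identities to (8) gives
$$\xi_s=\int_0^TZ^s\,dW+R_s,\qquad |Z^s|\le Cz_s,\qquad\|R_s\|_2\le Ck_s,$$
where
$$k_s=\mu(s)^\alpha+\mu(s)\sigma(s)^{\alpha/2-1}+\sum_{s':\,0<\sigma(s)-\sigma(s')<\mu(s')}\mu(s)\,\mu(s')^{\alpha/2}\big(\sigma(s)-\sigma(s')\big)^{\alpha/2-1}.$$
For fixed $s'$, the last summand, summed over $s$, is at most
$$\mu(s')^{\alpha/2}\int_0^{\mu(s')}w^{\alpha/2-1}\,dw=C\mu(s')^\alpha.$$
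The middle terms sum to at most $\int_0^Tw^{\alpha/2-1}dw$. Hence $\sum k_s\le C(1+\Sigma_\alpha)$.

If $\tau$ lies in the gap $(s',\sigma(s'))$, then, because $\alpha<1$,
$$\sum_sz_s(\tau)\le(\sigma(s')-\tau)^{(\alpha-1)/2}+\int_{\sigma(s')}^\infty(w-\tau)^{(\alpha-3)/2}dw\le C(\sigma(s')-\tau)^{(\alpha-1)/2}.$$
Therefore $\int_0^T(\sum_sz_s)^2d\tau\le C\Sigma_\alpha$. The Itô isometry now gives (5) with
$$\omega(A)=C\sum_{s\in A}k_s+C\Big\|\sum_{s\in A}z_s\Big\|_{L^2(0,T)},$$
and dominated convergence gives the required decay.

*Step 4: necessity in (ii).* Unconditional convergence forces signed sums over disjoint finite sets $A_j$ to tend to zero in probability. Suppose $\Sigma_\alpha=\infty$, and choose such sets with $1\le\Sigma_\alpha(A_j)\le2$, using only gaps of length at most $1$. Take $X=W$ and $f=f_\alpha$.

For $v\in[\delta,3\delta/2]$, we have $\int p_v^2/p_\delta\le C$, and so
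$$|P_vf(x)-f(x)|^2\le C\int|f(x+z)-f(x)|^2p_\delta(z)\,dz.$$
Lemma 3 yields $E\xi_s^2\ge c\mu(s)^\alpha$. Hölder continuity yields $E\xi_s^4\le C\mu(s)^{2\alpha}$. With independent random signs, the sum $\sum_{A_j}\pm\xi_s$ thus has second moment at least $c$ and fourth moment at most $C$. By the Paley–Zygmund inequality and Fubini's theorem, some deterministic signs give
$$P\Big(\Big|\sum_{s\in A_j}\pm\xi_s\Big|\ge c'\Big)\ge c'$$
with $c'>0$ independent of $j$. Itô's formula fails.

*Step 5: necessity in (i).* Suppose $\Sigma_{\alpha/2}=\infty$. Take $f=f_\alpha$, $\Delta X=u\Delta W$, and $U=[1,\sqrt{1+\varepsilon}\,]$. Using ever shorter gaps, choose disjoint finite sets $A_j$ such that
$$1\le\Sigma_{\alpha/2}(A_j)\le2,\qquad \#A_j\Big(\sum_{i>j}\Sigma_1(A_i)\Big)^{\alpha/4}\to0.\tag{9}$$

Start with $u^0\equiv1$. Obtain $u^j$, with state $X^j$, by keeping the random variables $u^{j-1}_s$ for $s\notin A_j$ and redefining those in $A_j$ in increasing order of $s$. At each such $s$, consider the two feedbacks that maximize and minimize $P_{u^2\mu(s)}f(X^j_s)$. By Lemma 3, one of them, together with a deterministic sign $\epsilon_s$, gives
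$$E[\epsilon_s\xi_s(X^j)]\ge\tfrac c2\mu(s)^{\alpha/2}.$$

Each $u_s$ is changed at most once, so there is a limiting control. Its state satisfies $\|X_t-X_t^j\|_2^2\le C\sum_{i>j}\Sigma_1(A_i)$. By (9) and $\alpha/2$-Hölder continuity, the sums $\sum_{A_j}\epsilon_s\xi_s(X)$ have mean at least $c/2-o(1)$. They are bounded in $L^2$ by (6). Hence they do not tend to zero in probability. □

*Remark 1.* In Step 5 the volatility varies by an arbitrarily small amount, and this already doubles the threshold. The moment bounds of Step 4 give $E|\xi_s|\ge c\mu(s)^{\alpha/2}$, so part (ii) cannot be obtained by summing absolute values.

We turn to the value function $V(t,x)$ of (2). For finite $A\subset S$, let $V^A$ be the value function when $a,b,r$ are set to zero outside $A$. By Gronwall's inequality, this changes the state by at most $C\Sigma_1(S\setminus A)^{1/2}$ in $L^2$, for every control. Hence $V^A\to V$ uniformly as $A\uparrow S$.

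The function $V^A$ is given by the finite backward recursion of discrete-time dynamic programming. It follows that $V$ does not depend on the filtered space and satisfies the optimality principle of [5, Theorem 1]:
$$V(s,x)=\inf_uE\Big[\int_s^tr(\tau,X_\tau,u_\tau)\Delta\tau+V(t,X_t)\Big],\qquad X_s=x.\tag{10}$$
At $s\in S$, the HJB equation of [5] becomes $V(s,x)=\inf_{u\in U}Q_s(x,u)$, where
$$Q_s(x,u)=r(s,x,u)\mu(s)+EV\big(\sigma(s),x+a(s,x,u)\mu(s)+b(s,x,u)\Delta W_s\big).$$

**Definition 2.** A control is *minimizing* if $Q_s(X_s,u_s)=V(s,X_s)$ almost surely for every $s\in S$.

Such a control minimizes the Hamiltonian at every time at which it has any effect.

**Theorem 2** (verification). *Let $0<\alpha<2$, and let $V(t,\cdot)$ be bounded in $\Lambda^\alpha$ uniformly in $t$. If $\mathcal H^{\alpha/2}(\mathbb T)=0$, every minimizing control is optimal. For drift control and $\alpha<1$, the condition $\mathcal H^\alpha(\mathbb T)=0$ suffices.*

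*Proof.* Fix $s<t$ in $\mathbb T$. In the general case, put $\theta=\alpha/2$ and $g(x)=V(t,x)$. For drift control, put $\theta=\alpha$ and $g(x)=EV(t,x+b(s,x)(W_t-W_s))$. By Lemma 2 or by (3), every state process satisfies
$$|EV(t,X_t)-Eg(X_s)|\le C(t-s)^\theta.$$
Then (10) gives $|V(s,\cdot)-g|\le C(t-s)^\theta$. Hence
$$\Psi(t)=E\Big[V(t,X_t)+\int_0^tr\,\Delta s\Big]$$
is $\theta$-Hölder on $\mathbb T$, and $\Psi(\mathbb T)$ has Lebesgue measure zero.

For a minimizing control, $\Psi$ takes equal values at the two ends of each gap. It therefore extends continuously to $[0,T]$ with the same image. This image is an interval of length zero, so $J(u)=\Psi(T)=\Psi(0)=V(0,x_0)$. □

*Remark 2.* If $\alpha\le1$ and $r,h$ are uniformly $\alpha$-Hölder in $x$, the hypothesis on $V$ is automatic, since the state is Lipschitz in its initial value in $L^2$.

*Remark 3.* For drift control, the usual Cantor function example shows that the condition is exact. If $\mathcal H^\alpha(\mathbb T)>0$, take $\nu$ from Lemma 1, $h(x)=\nu((-\infty,x])$, $r=0$, $\Delta X=u\Delta s$, and $U=[0,1]$. Then $V=h$. From $x_0=0$, the control $u\equiv1$ is minimizing and costs $1$, whereas the value is $0$.

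For a controlled diffusion, we need a construction in which the state moves only through noise. From now on, fix $\alpha\in(0,2)$ and consider
$$\Delta X_s=u_s\Delta W_s\quad\text{in }\mathbb R^3,\qquad U=[0,1].\tag{11}$$
Write $v_s=u_s^2\mu(s)$ for the variance of a step.

If $\alpha=1$, let $K$ be the unit sphere. Otherwise let $K$ be the product of three central Cantor sets of dimension $(1+\alpha)/3$. The natural probability measure $m$ on $K$ satisfies $m(B(x,R))\asymp R^{1+\alpha}$ for $x\in K$ and $R\le1$. Put $D(x)=\operatorname{dist}(x,K)$ and
$$G(x)=-\int_0^\infty p_v*m(x)\,dv=-\frac1{2\pi}\int\frac{m(dz)}{|x-z|}.$$
Then $\mathcal LG=m$. We have $p_v*m\le C\min(v^{\alpha/2-1},v^{-3/2})$, and the second derivatives of $p_v*m$ are bounded by $Cv^{\alpha/2-2}$. Splitting the integral at $v=|z|^2$ in a second difference with step $z$ shows that $G\in\Lambda^\alpha$. For the sphere, $G=-\frac1{2\pi}\min(1,|x|^{-1})$ is Lipschitz.

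Let $\chi(x)=(1+|x|^2)^{-1/2}$. Fix $\kappa>0$ so small that $\phi=G+\kappa\chi$ takes a negative value. Then
$$\mathcal L\phi=m-\tfrac32\kappa\chi^5.\tag{12}$$
Since $\phi$ vanishes at infinity, it has a global minimum at some point $x_0$. By (12), all its minimum points lie in the Lebesgue-null set $K$. These objects do not depend on $\mathbb T$.

Now suppose $\dim_H\mathbb T>\alpha/2$. Choose $d\in(\alpha/2,\dim_H\mathbb T)$ and then $\gamma>2$ such that
$$\beta:=\gamma(1-d)<2-\alpha.\tag{13}$$
Take $\nu$ from Lemma 1 with exponent $d$. It has no atoms. After restricting and normalizing it, we may choose $T'\in\mathbb T$ with $\max\operatorname{supp}\nu<T'<T$. Finally, put
$$y(x)=\min(D(x),y_0),$$
where $y_0\le1/2$ is a sufficiently small positive constant. In particular, we require $12y_0^{\gamma-2}\le1/2$, $\max\operatorname{supp}\nu+y_0^\gamma<T'$, and $T'+y_0^\gamma<T$.

The next lemma shows that the state can move even when it starts in $K$ and the feedback prescribes $u=0$ on $K$.

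**Lemma 4.** *For $s\in S$, let $\Gamma_s\subset\mathbb R^3\times[0,1]$ be closed, with a nonempty section over every $x$. Suppose that, for $s<T'$, the largest element $\bar u_s(x)$ of this section satisfies*
$$\bar u_s(x)^2\mu(s)\ge\min(\mu(s),y(x)^\gamma).\tag{14}$$
*Then, on some filtered probability space, (11) has a control and a state starting from $x_0$ such that $(X_s,u_s)\in\Gamma_s$ almost surely for all $s\in S$, and $E\sum_{s<T'}v_s>0$.*

*Proof.* For $\varepsilon>0$, use $u_s=1$ when $\mu(s)\le\varepsilon$. On the finitely many other gaps, use the Borel feedback $u_s=\bar u_s(X_s)$. Put
$$y_s=y(X_s),\qquad w_s=\min(\mu(s),y_s^\gamma),\qquad I_\theta=E\sum_{s<T',\ y_s>0}w_sy_s^{-\theta}.$$
Then $w_s\le v_s$ for $s<T'$. All constants below are independent of $\varepsilon$.

*A lower bound for $I_\beta$.* For $\nu$-almost every $t$, the point $t$ is left-dense. Just before such a $t$, the state has Brownian increments. Hence $X_t$ has a density, and $y:=y(X_t)>0$ almost surely.

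By Doob's inequality, with conditional probability at least $1-12y^{\gamma-2}\ge1/2$, the state stays within $y/2$ of $X_t$ during $[t,t+y^\gamma]$. On this event, $y/2\le y_s\le3y/2$ on that interval. The gaps starting in $[t,t+y^\gamma)$ cover almost all of it, so the corresponding $w_s$ sum to at least $(y/2)^\gamma$. Therefore
$$E\sum_{s<T',\ y_s>0}w_sy_s^{-\gamma}\,\mathbf 1_{\{0\le s-t\le(2y_s)^\gamma\}}\ge\tfrac12\,3^{-\gamma}.$$
Integrating against $\nu(dt)$ and using $\nu(I)\le C|I|^d$ gives $I_\beta\ge c$.

*An upper bound for $I_{\beta'}$.* By (13), we can fix $\beta'\in(\beta,2-\alpha)$. The regularity of $m$ gives
$$|\{D\le\eta\}\cap B(x,R)|\le C\eta^{2-\alpha}R^{1+\alpha}\qquad(0<\eta\le1,\ R>0).$$
For $R\ge\eta$, cover this set by $C(R/\eta)^{1+\alpha}$ balls of radius $2\eta$. For $R<\eta$, use the volume of $B(x,R)$.

Summing over dyadic $\eta$ shows that $F=D^{-\beta'}\mathbf 1_{\{0<D\le1\}}$ is integrable and satisfies $\int_{B(x,R)}F\le CR^{1+\alpha}$. Thus $\psi=\int_0^\infty P_vF\,dv$ is bounded, for the same reason as $G$. Moreover,
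$$\psi-P_v\psi=\int_0^vP_wF\,dw\ge0.$$
The state consists of finitely many Brownian pieces and Gaussian steps, so $E\psi(X_t)$ is nonincreasing. Hence
$$\sum_sE(\psi-P_{v_s}\psi)(X_s)\le\sup\psi.$$
If $0<D(x)\le y_0$ and $w\le D(x)^2$, then $P_wF(x)\ge cD(x)^{-\beta'}$. This bounds the part of $I_{\beta'}$ with $D(X_s)\le y_0$. The rest is at most $Ty_0^{-\beta'}$. So $I_{\beta'}\le C$.

Hölder's inequality gives $I_\beta\le I_0^{1-\beta/\beta'}I_{\beta'}^{\beta/\beta'}$. Consequently,
$$E\sum_{s<T'}v_s\ge I_0\ge c>0.\tag{15}$$

*Passage to the limit.* The laws of $(W,(u_s)_{s\in S})$ on $C([0,T];\mathbb R^3)\times[0,1]^S$ are tight. Take a weak limit along a sequence $\varepsilon\to0$. For each $t$, independence of the future increments of $W$ from the past of $(W,u)$ is preserved. Thus $W$ is a Brownian motion for the usual augmentation of the filtration of $(W,u)$.

Finite sums approximate the series (1) in $L^2$ uniformly over all these laws. Hence each $(X_s,u_s)$ converges in law, and the limit is carried by the closed set $\Gamma_s$. Finally, $\sum_{s<T'}u_s^2\mu(s)$ is a bounded continuous function of $u$, so (15) persists. □

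To apply Lemma 4, we need a Gaussian tail estimate. If $y=y(x)>0$, then
$$p_v*m(z)\le Cyv\,\chi(x)^5\qquad\text{for }|z-x|\le y/2,\quad0<v\le y^\gamma,\tag{16}$$
with $C$ independent of $y_0$. Indeed, the left side is at most $C_Nv^{N-3/2}D(x)^{-2N}$ for every $N\ge3$. Since $\chi^{-1}\le C(1+D)$ and $D\ge y$, its ratio to $v\chi(x)^5$ is at most $C_Ny^{(\gamma-2)N-5\gamma/2}$. Take $N$ large.

**Lemma 5.** *For the system (11) with $r=\phi(x)$ and $h=0$, every minimizer $u$ of $Q_s(x,\cdot)$ with $s<T'$ satisfies $u^2\mu(s)\ge\min(\mu(s),y(x)^\gamma)$.*

*Proof.* We may assume $y=y(x)>0$. Put $\delta=y^\gamma$, $B=B(x,y/2)$, and $\eta=\kappa\chi(x)^5/64$. Then $B$ misses $K$, and $\mathcal L\phi\le-2\eta$ on $B$. Choose $\zeta\in C_c^\infty(B)$ with $0\le\zeta\le1$, $\zeta(x)=1$, and $|\mathcal L\zeta|\le Cy^{-2}$. Differential inequalities below are understood in distributions.

For bounded continuous $g$ and $\lambda,v\in[0,\delta]$, we have
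$$\mathcal Lg\le Tm-\eta\lambda\zeta\ \text{ on }\mathbb R^3\quad\Longrightarrow\quad\mathcal LP_vg\le-\eta\lambda\zeta+\tfrac12\eta v\ \text{ on }B.\tag{17}$$
Indeed, for small $y_0$, estimate (16) gives $Tp_v*m\le\eta v/4$ on $B$. Also $\eta\lambda|P_v\zeta-\zeta|\le C\eta vy^{\gamma-2}\le\eta v/4$.

Let $t=\sigma(s)\le T'$. For finite $A\subset S$, list the lengths of its gaps in $[t,T]$ from right to left as $\mu_1,\dots,\mu_N$. Put $\tau_j=\mu_1+\dots+\mu_j$. For large $A$, we have $\delta\le\tau_N\le T$. Moreover, $V^A(t,\cdot)=g_N$, where
$$g_0=0,\qquad g_j=\mu_j\phi+M_{\mu_j}g_{j-1},\qquad M_\mu g=\min_{0\le v\le\mu}P_vg.$$
All these functions are bounded and uniformly continuous.

We first show that $M_\mu$ preserves the inequality $\mathcal Lg\le\tau m$ for $\tau\ge0$. This inequality says that $P_w(g-\tau G)$ is nonincreasing in $w$. Let $w>0$ and $v\in[0,\mu]$. If $v\ge w$, then $P_wM_\mu g\le P_vg$. If $v<w$, then
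$$P_wM_\mu g\le P_wg\le P_vg+\tau(P_wG-P_vG).$$
Since $P_vG\ge G$ for every $v$, in both cases $P_wM_\mu g\le P_vg+\tau(P_wG-G)$. Minimizing over $v$ shows that $M_\mu g-\tau G$ is superharmonic, as required. By (12) and induction,
$$\mathcal LM_{\mu_j}g_{j-1}\le\tau_{j-1}m,\qquad\mathcal Lg_j\le\tau_jm.\tag{18}$$

Next put $\lambda_j=(\tau_j-\tau_N+\delta)^+$, so that $\lambda_0=0$, $\lambda_N=\delta$, and $\lambda_j\le\lambda_{j-1}+\mu_j$. We prove by induction that
$$\mathcal Lg_j\le Tm-\eta\lambda_j\zeta.\tag{19}$$
By (18), it is enough to check this on $B$.

If $\lambda_{j-1}=0$, then (18) gives $\mathcal Lg_j\le-2\eta\mu_j$ on $B$, which suffices. If $\lambda_{j-1}>0$, then $\mu_j<\delta$. By (17), every $P_vg_{j-1}$ with $v\le\mu_j$ satisfies
$$\mathcal LP_vg_{j-1}\le-\eta\lambda_{j-1}\zeta+\tfrac12\eta\mu_j\quad\text{on }B.$$
Their minimum satisfies the same inequality. To see this, subtract a smooth solution of the corresponding equation and use the fact that a continuous infimum of superharmonic functions is superharmonic. Adding $\mu_j\phi$ proves (19).

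Letting $A\uparrow S$, we obtain $\mathcal LV(t,\cdot)\le Tm-\eta\delta\zeta$. One more application of (17), at the point $x$, gives
$$\partial_vP_vV(t,\cdot)(x)\le-\tfrac12\eta\delta<0\qquad(0<v\le\delta).$$
Thus every minimizing $v\in[0,\mu(s)]$ is at least $\min(\mu(s),\delta)$. □

**Theorem 3** (failure of verification). *Suppose $\dim_H\mathbb T>\alpha/2$. In each of the following problems for (11), started from $x_0$, some filtered probability space carries a minimizing control that is not optimal.*

*(i) For $0<\alpha\le1$, take $r=\phi(x)$ and $h=0$. This problem is autonomous, its cost is $\alpha$-Hölder, and its data do not depend on $\mathbb T$.*

*(ii) For $0<\alpha<2$, take $h=G$ and a suitable running cost that is a smooth function of $(\mu(t),x,u)$. Here $V(t,x)=G(x)$ belongs to $\Lambda^{1,\alpha}$, and the control is given by a feedback continuous in $x$.*

*Proof.* (i) The sets $\Gamma_s=\{(x,u):Q_s(x,u)=V(s,x)\}$ are closed and have nonempty sections. By Lemma 5, they satisfy (14). Lemma 4 provides a minimizing control with $P(v_s>0)>0$ for some $s<T'$.

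Since $K$ is null, $X_{\sigma(s)}\notin K$ with positive probability. Thus $E\phi(X_{\sigma(s)})>\min\phi$. The function $t\mapsto E\phi(X_t)$ is continuous, and $\sigma(s)<T$ lies in the closure of $S$. Hence $E\phi(X_{s'})>\min\phi$ for some $s'\in S$. It follows that $J(u)>T\min\phi$. The control $u\equiv0$ costs exactly $T\min\phi$.

(ii) Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Since $\gamma>2$, the kernel $\tilde p_w(z)=p_w(z)\vartheta(|z|w^{-1/\gamma})$ extends smoothly by zero to $w\le0$. Define
$$r(t,x,u)=-u^2\int_0^1\tilde p_{\lambda u^2\mu(t)}*m(x)\,d\lambda.$$
With $v=u^2\mu(s)$, we have
$$0\le-r(s,x,u)\mu(s)=\int_0^v\tilde p_w*m(x)\,dw\le P_vG(x)-G(x).\tag{20}$$
The last inequality is an equality when $v\le D(x)^\gamma$.

For every control, $EG(X_t)$ is nondecreasing, by the classical Itô formula applied to mollifications of $G$. Its total increase is at least the sum of its increases across the gaps. By (20), every control starting from $(t,x)$ therefore costs at least $G(x)$. The zero control attains this cost, so $V(t,x)=G(x)$.

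Apply Lemma 4 to the graphs of the feedbacks defined by $u^2\mu(s)=\min(\mu(s),y(x)^\gamma)$. The resulting control is minimizing, by equality in (20). For $v\le1$,
$$\chi-P_v\chi=\tfrac32\int_0^vP_w(\chi^5)\,dw\ge cv\chi^5.$$
For small $y_0$, estimate (16) therefore gives
$$-r(s,X_s,u_s)\mu(s)\le\tfrac\kappa2(\chi-P_{v_s}\chi)(X_s).$$
On the other hand, $\phi(X_T)\ge\phi(x_0)$, and (4) holds for the smooth function $\chi$. Hence
$$EG(X_T)-G(x_0)\ge\kappa\big(\chi(x_0)-E\chi(X_T)\big)=\kappa\sum_sE(\chi-P_{v_s}\chi)(X_s).$$
Combining the last two inequalities,
$$J(u)-V(0,x_0)\ge\frac\kappa2\sum_sE(\chi-P_{v_s}\chi)(X_s)>0.\qquad\square$$

*Remark 4.* The running cost in (ii), like $\mu$ itself, is right-dense continuous in $t$ but need not be continuous. Within this class of data, no spatial order below $2$ suffices for verification on a null time scale of Hausdorff dimension one.

*Remark 5.* Theorems 2 and 3 leave undecided the case in which $\dim_H\mathbb T=\alpha/2$ and $\mathcal H^{\alpha/2}(\mathbb T)>0$.

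## 4. Example

Take $\alpha=1$ and $\kappa=1/(2\pi)$ in Theorem 3(i), and multiply the cost by $2\pi$. The problem becomes
$$\Delta X=u\Delta W\ \text{ in }\mathbb R^3,\qquad 0\le u\le1,\qquad|X_0|=1,$$
$$J(u)=E\int_0^1\Big(\frac1{\sqrt{1+|X_s|^2}}-\frac1{\max(1,|X_s|)}\Big)\Delta s.$$
The running cost is bounded and Lipschitz. Standing still is optimal and costs $2^{-1/2}-1$.

Let $\mathbb T\subset[0,1]$ be the central Cantor set with contraction ratio $\lambda\in(0,1/2)$. Its dimension is $d=\log2/\log(1/\lambda)$. If $\lambda<1/4$, Theorem 2 shows that every minimizing control is optimal. If $\lambda>1/4$, as for the middle-thirds set, Theorem 3 gives a control that attains the minimum in the HJB equation across every gap and still has a strictly larger cost.

On these sets, $\Sigma_\theta<\infty$ exactly when $\theta>d$. In the respective ranges of Theorem 1, Itô's formula therefore holds on $\Lambda^{1,\alpha}$ exactly when $\alpha>2d$ in general, and exactly when $\alpha>d$ under drift control. By contrast, on the quantum time scale $\{0\}\cup\{q^{-k}:k\ge0\}$ with $q>1$, every positive Hölder order suffices for both Itô's formula and verification.

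## References

[1] D. Blackwell, "Discounted dynamic programming," *The Annals of Mathematical Statistics*, vol. 36, pp. 226–235, 1965.

[2] S. Hilger, "Analysis on measure chains—a unified approach to continuous and discrete calculus," *Results in Mathematics*, vol. 18, pp. 18–56, 1990.

[3] M. Bohner, O. M. Stanzhytskyi, and A. O. Bratochkina, "Stochastic dynamic equations on general time scales," *Electronic Journal of Differential Equations*, vol. 2013, no. 57, pp. 1–15, 2013.

[4] W. Hu, "Itô's formula, the stochastic exponential, and change of measure on general time scales," *Abstract and Applied Analysis*, vol. 2017, 2017, arXiv:1609.05967.

[5] Y. Zhu and G. Jia, "Dynamic programming and Hamilton–Jacobi–Bellman equations on time scales," *Complexity*, vol. 2020, 2020.

[6] H. Föllmer, P. Protter, and A. N. Shiryaev, "Quadratic covariation and an extension of Itô's formula," *Bernoulli*, vol. 1, pp. 149–169, 1995.

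[7] F. Gozzi and F. Russo, "Verification theorems for stochastic optimal control problems via a time dependent Fukushima–Dirichlet decomposition," *Stochastic Processes and Their Applications*, vol. 116, pp. 1530–1562, 2006.

[8] R. Cont and R. Jin, "Fractional Itô calculus," arXiv:2111.13979, 2021.

[9] N. Fournier and J. Printems, "Absolute continuity for some one-dimensional processes," *Bernoulli*, vol. 16, pp. 343–360, 2010.

[10] M. Romito, "A simple method for the existence of a density for stochastic evolutions with rough coefficients," arXiv:1707.05042, 2017.

[11] K. Lê, "A stochastic sewing lemma and applications," *Electronic Journal of Probability*, vol. 25, 2020.

[12] I. V. Girsanov, "An example of non-uniqueness of the solution of the stochastic equation of K. Itô," *Theory of Probability and Its Applications*, vol. 7, pp. 325–331, 1962.

[13] C. Tricot, *Curves and Fractal Dimension*, Springer, New York, NY, USA, 1995.

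[14] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, UK, 1995.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, USA, 1970.
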